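\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\def\R{{\mathbb R}}
\def\CE{\mathbf{E}}
\def\mG{\mathcal{G}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{Blockwise Adaptivity: Shorter Proof and Tighter Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Blockwise adaptive gradient with momentum (BAGM) is a family of stochastic optimizers that contains Adam and its layer-wise versions. Zheng and Kwok bounded its convergence on smooth nonconvex problems through a chain of twelve lemmas. The simpler analysis of Adam by D\'efossez et al.\ needs more restrictive momentum and stepsize schedules. In this paper, we prove the theorem of Zheng and Kwok, under its original assumptions, from three short lemmas. Momentum is removed by a deterministic rearrangement, in which each stochastic gradient makes all of its future moves at once. The correlation between a gradient and all later stepsizes is then bounded by two uses of the Cauchy--Schwarz inequality. The proof needs no Lyapunov recursion, and no error has to be absorbed into the descent term. For all admissible parameters, the resulting bound is at most three quarters of the original one.
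\end{abstract}

\section{Introduction}

Deep networks are commonly trained by stochastic methods that divide the gradient by a running estimate of its magnitude, such as Adagrad \cite{duchi} and Adam \cite{kingma}. Zheng and Kwok \cite{zheng} proposed to share this estimate within each block of parameters. Their method, BAGM, is applied to the problem
\begin{equation} \label{eq:risk}
\min_{\theta\in\R^d} F(\theta)=\CE_\xi[f(\theta;\xi)],
\end{equation}
in which $\xi$ is a random sample and $F$ need not be convex. Their main result \cite[Theorem~1]{zheng} is an explicit bound on the gradient norm. It assumes only bounded second moments, and lets the stepsize, the momentum and the averaging weights all vary with time. For Adam with parameters $(\beta_1,\beta_2)$, it covers the whole range $\beta_1^2<\beta_2$.

Two features make such a result laborious to prove. The stepsize is correlated with the gradient that it multiplies, and momentum reuses that gradient with every later stepsize. In \cite{zheng}, the two are handled together in one recursion, and the proof takes twelve lemmas.

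In this paper, we treat them separately, with one short lemma each. Combined with the usual logarithmic sum, these lemmas give the theorem of \cite{zheng} in full, including its constants. All steps are proved here from elementary inequalities.

{\bf Notations}.
We write $[n]$ for $\{1,\dots,n\}$ and $\|\cdot\|$ for the Euclidean norm. The coordinates are split into blocks $\mG_1,\dots,\mG_B$ of sizes $d_1,\dots,d_B$, and a subscript $\mG_b$ restricts a vector to block $b$. The symbol $\CE_t$ denotes expectation given everything that precedes the sampling of the $t$th gradient. Empty sums are $0$, empty products are $1$, and $0^0=1$.

\section{Related Work}

Ward et al.\ \cite{ward} analyzed Adagrad with a global stepsize on nonconvex problems. They replace the denominator by a surrogate that is known before the gradient is drawn, bound the accumulated error by a logarithm, and finish with H\"older's inequality. We keep these three ideas. Zou et al.\ \cite{zou} extended them to general weights and momentum by means of a Lyapunov recursion, and \cite{zheng} is the blockwise version of that argument.

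The simplest earlier proof that we know in a comparable setting is that of D\'efossez et al.\ \cite{defossez}. They unroll the momentum and pair each stochastic gradient with the true gradient at the point where it was sampled. We use this pairing too. Their theorems require constant parameters with $\beta_1<\beta_2$, particular stepsize schedules, and almost surely bounded gradients (a relaxation of the last condition is sketched). Hence they do not contain the result of \cite{zheng}. Section~\ref{sec:compare} compares the proofs.

Another approach evaluates $F$ at an extrapolation of the last two iterates \cite{chen,wang,jin26}. This cancels momentum up to a residual caused by the changing stepsize, which needs its own estimates. It has led to results under weaker noise assumptions, with longer proofs \cite{wang,jin26}. The simple analyses in \cite{guo,peng} let the momentum parameter approach $1$, and assume bounds on the adaptive stepsize or on the normalized update. Blockwise methods are also studied in \cite{xie,gratton}, under different smoothness or noise conditions.

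Our treatment of momentum is adapted from the analysis of asynchronous SGD \cite{mania}. In particular, Mishchenko et al.\ \cite{mishchenko} use a virtual sequence in which a delayed gradient is applied immediately, with the stepsize that it will eventually receive. We regard momentum as a delay that is spread over all later iterations.

\section{Blockwise Adaptive Descent}

\subsection{Blockwise Adaptive Gradient with Momentum}

BAGM \cite{zheng} takes a starting point $\theta_1$, a constant $\epsilon>0$, and deterministic sequences of stepsizes $\eta_t>0$, weights $a_t>0$ and momentum parameters $\beta_t$. Let $A_t=\sum_{i=1}^t a_i$, $m_0=0$ and $v_{0,b}=0$. At iteration $t$, it draws $g_t$ with $\CE_t[g_t]=\nabla F(\theta_t)$, and computes for each $b\in[B]$
\begin{align*}
v_{t,b}&=v_{t-1,b}+a_t\|g_{t,\mG_b}\|^2/d_b, & \hat v_{t,b}&=v_{t,b}/A_t,\\
m_t&=\beta_tm_{t-1}+(1-\beta_t)g_t, & \theta_{t+1,\mG_b}&=\theta_{t,\mG_b}-\eta_t m_{t,\mG_b}/(\sqrt{\hat v_{t,b}}+\epsilon).
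\end{align*}
Adam corresponds to $B=d$, constant momentum and exponentially growing weights. We write
\[
r_t=a_t/A_t,\qquad w_t=\eta_t/\sqrt{r_t},\qquad \tilde\beta_t=\textstyle\prod_{i=1}^t\beta_i .
\]

\subsection{Convergence Analysis}

The following are Assumptions~1--5 of \cite{zheng}.

\begin{assumption} \label{as:smooth}
The objective in (\ref{eq:risk}) has an $L$-Lipschitz gradient, and $C_0=F(\theta_1)-\inf F$ is finite.
\end{assumption}

\begin{assumption} \label{as:moment}
$\CE_t[\|g_{t,\mG_b}\|^2]\le d_b\sigma_b^2$ for all $t$ and $b$.
\end{assumption}

\begin{assumption} \label{as:beta}
There is a $\beta<1$ with $\beta_t\in[0,\beta]$ for all $t$.
\end{assumption}

\begin{assumption} \label{as:weight}
Both $a_t$ and $A_{t-1}/A_t=1-r_t$ are non-decreasing, and the limit $p$ of the latter exceeds $\beta^2$. There is an $\omega$ with $A_t\le\omega(A_{t-1}+a_1)$ for all $t$.
\end{assumption}

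\begin{assumption} \label{as:step}
$C_1z_t\le w_t\le C_2z_t$ for all $t$, where $C_1,C_2>0$ and $\{z_t\}$ is non-increasing.
\end{assumption}

The bounds involve the surrogate $\tilde v_{t,b}=\CE_t[\hat v_{t,b}]$ through $\bar v_{T,B}=\max_{t\in[T]}\CE[\max_b\tilde v_{t,b}]$. Fix any $\tilde p\in(\beta^2,p)$, and set
\[
\rho=\frac{\beta^2}{\tilde p},\qquad
C_a=\prod_{j\ge2}\min\Big\{1,\frac{A_{j-1}}{A_j\tilde p}\Big\},\qquad
\Lambda_b=w_1\log\Big(1+\frac{\sigma_b^2}{\epsilon^2}\Big)+\omega\sum_{t=1}^Tw_tr_t .
\]
Only finitely many factors of $C_a$ differ from $1$. Let $\kappa=C_2/C_1$ and $K=\kappa/\sqrt{C_a}$. The assumptions imply $1\le\kappa\le K$ and $\omega\ge1$. After its constants $C_4$ and $C_b'$ are substituted, the bound in \cite[Theorem~1]{zheng} reads
\begin{equation} \label{eq:old}
C(T)=\frac{2\kappa\sqrt{2(\bar v_{T,B}+\epsilon^2)}}{(1-\beta)\eta_TT}
\left[C_0+\frac{KZ}{1-\sqrt\rho}+\kappa\sum_{b=1}^B\left(\frac{LK^3w_1}{(1-\sqrt\rho)^3}+\frac{2KC_3^2\sigma_b}{1-\sqrt\rho}\right)d_b\Lambda_b\right],
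\end{equation}
where
\[
C_3=1+\frac{\beta/(1-\beta)}{\sqrt{C_a(A_1/A_2)(1-\rho)}},\qquad
Z=\frac{\beta\sum_b\sigma_bd_b}{\sqrt{C_a(1-\rho)}}\sum_{t=2}^Tw_t\left(\sqrt{\frac{A_t}{A_{t-1}}}-1\right).
\]

The following Theorem contains that result.

\begin{theorem} \label{thm:main}
Let $q=\beta/\sqrt{\max\{\tilde p,A_1/A_2\}}$, so that $q\le\sqrt\rho<1$, and let
\[
R(T)=C_0+\kappa\sum_{b=1}^B\left(\frac{L\kappa K^2w_1}{(1-q)^3}+\frac{3K\sigma_b}{(1-q)^{3/2}}\right)d_b\Lambda_b,
\qquad
\hat C(T)=\frac{(\sqrt{\bar v_{T,B}}+\epsilon)\,R(T)}{\sum_{t=1}^T\eta_t(1-\tilde\beta_t)} .
\]
Under Assumptions~\ref{as:smooth}--\ref{as:step}, for every $T\ge1$,
\[
\min_{t\in[T]}\big(\CE[\|\nabla F(\theta_t)\|^{4/3}]\big)^{3/2}\le\hat C(T)\le\tfrac34\,C(T).
\]
\end{theorem}

The proof is in Appendix~\ref{app:proof}. Note that $\hat C(T)$ involves neither $Z$ nor $C_3$. The high-probability bound and the rates of \cite{zheng} follow in the usual way.

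\begin{corollary} \label{cor:prob}
In the setting of Theorem~\ref{thm:main}, for $0<\delta<1$, the event $\min_{t\in[T]}\|\nabla F(\theta_t)\|^2>\hat C(T)/\delta$ has probability at most $\delta^{2/3}$.
\end{corollary}

\begin{corollary} \label{cor:rate}
In the setting of Theorem~\ref{thm:main}, let $\eta_t=\eta/(\sqrt t(1-\tilde\beta_t))$ with $\eta>0$. Then $\hat C(T)=\mathcal O(1)$. If moreover $r_t=\mathcal O(1/t)$, as for $a_t=t^\tau$ with $\tau\ge0$, then $\hat C(T)=\mathcal O(\log(T)/\sqrt T)$.
\end{corollary}

\subsection{Gradient-wise vs Iteration-wise Accounting}
\label{sec:compare}

Let $u_{t,i}$ be the contribution of $g_i$ to the step taken at iteration $t\ge i$. The algorithm adds up the triangular array $\{u_{t,i}\}$ one iteration at a time. Lemma~\ref{lem:reorder} adds it up one gradient at a time, which gives a path without momentum that stays near the iterates. This path depends on future samples, but this is harmless because the lemma is deterministic.

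It remains to bound the correlation of $g_i$ with the denominator $s_t=\sqrt{\hat v_t}+\epsilon$ (we omit the block index). Lemma~\ref{lem:corr} compares all the $s_t$ with $t\ge i$ to the same surrogate $\tilde s_i=\sqrt{\tilde v_i}+\epsilon$. The error contains the factor $\|\nabla F(\theta_i)\|/\tilde s_i$. In \cite{ward,zou,zheng,defossez}, such a factor is split off by Young's inequality and absorbed into the descent term. We bound it directly, since Cauchy--Schwarz gives
\[
\|\nabla F(\theta_i)\|^2/\tilde s_i^2\le\CE_i[\|g_i\|^2/s_i^2],
\]
and the right-hand side is the quantity controlled by the logarithmic sum (Lemma~\ref{lem:log}).

For comparison, the momentum proof in \cite{defossez} uses a different surrogate for each lag. It divides the correlation error into two parts, and applies a tuned Young inequality to each of them and to the drift of the true gradient. It also needs a second logarithmic lemma for $m_t$. None of these steps occurs here. Avoiding them also widens the range of parameters. Passing from $g_i/s_t$ to $g_i/s_i$ costs a factor $\sqrt{A_t/A_i}$. Young's inequality squares this factor, which leads to the condition $\beta_1<\beta_2$ for Adam. In our proof it is not squared, so $\beta_1^2<\beta_2$ suffices.

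\section{Conclusion}

In this paper, we gave a short proof of the convergence theorem for BAGM, with the same assumptions and a smaller bound. It rests on grouping the updates by gradient, and on bounding the normalized true gradient by the normalized stochastic one. With one block per coordinate, it applies to Adam with both bias corrections throughout the range $\beta_1^2<\beta_2$.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:proof}

Define
\[
s_{t,b}=\sqrt{\hat v_{t,b}}+\epsilon,\qquad
\tilde s_{t,b}=\sqrt{\tilde v_{t,b}}+\epsilon,\qquad
h_{t,b}=\|g_{t,\mG_b}\|^2/d_b,\qquad
x_{t,b}=\CE_t[h_{t,b}/s_{t,b}^2].
\]
Since $\sqrt{A_t}\,s_{t,b}=\sqrt{v_{t,b}}+\epsilon\sqrt{A_t}$ is non-decreasing in $t$,
\begin{equation} \label{eq:mono}
1/s_{t,b}\le\sqrt{A_t/A_i}\,/\,s_{i,b}\qquad\text{for } i\le t.
\end{equation}
When the block is fixed, we drop the index $b$ from $s,\tilde s,h,x,v,\hat v$ and $\tilde v$.

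\begin{lemma} \label{lem:reorder}
Let Assumption~\ref{as:smooth} hold. Suppose that $\theta_{t+1}=\theta_t-\sum_{i=1}^tu_{t,i}$ for $t\in[T]$, where $\|u_{t,i}\|\le q^{t-i}e_i$ and $0\le q<1$. Then
\[
\sum_{1\le i\le t\le T}\langle\nabla F(\theta_i),u_{t,i}\rangle\le C_0+\frac{L}{(1-q)^3}\sum_{i=1}^Te_i^2 .
\]
\end{lemma}

\begin{proof}
Let $U_i=\sum_{t=i}^Tu_{t,i}$, so that $\|U_i\|\le e_i/(1-q)$. Set $y_1=\theta_1$ and $y_{i+1}=y_i-U_i$. Then
\[
\theta_i-y_i=\sum_{j<i}\sum_{t=i}^Tu_{t,j},\qquad
\theta_i-y_{i+1}=\sum_{j\le i}\sum_{t=i}^Tu_{t,j}.
\]
Thus the segment from $y_i$ to $y_{i+1}$ lies within distance $\sum_{j\le i}q^{i-j}e_j/(1-q)$ of $\theta_i$. By the mean value theorem and smoothness,
\[
\langle\nabla F(\theta_i),U_i\rangle\le F(y_i)-F(y_{i+1})+\frac{L}{(1-q)^2}\sum_{j\le i}q^{i-j}e_je_i .
\]
Sum over $i$, and use $\sum_{i>k}e_{i-k}e_i\le\sum_ie_i^2$ for each lag $k=i-j$.
\end{proof}

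\begin{lemma} \label{lem:corr}
Let Assumptions~\ref{as:moment} and~\ref{as:weight} hold. Fix $b$ and $i\le t$, and write $g=g_{i,\mG_b}$ and $G=\nabla_{\mG_b}F(\theta_i)$. Then
\[
\left|\CE_i\left[\frac{\langle G,g\rangle}{s_{t,b}}\right]-\frac{\|G\|^2}{\tilde s_{i,b}}\right|
\le\sigma_bd_b\sqrt{(t-i+2)\,r_i\,\frac{A_t}{A_i}}\;(1+x_{i,b}).
\]
\end{lemma}

\begin{proof}
Both $G$ and $\tilde s_i$ are known before $g$ is drawn, and $\CE_i[g]=G$. So the difference on the left equals $D=\CE_i[\langle G/\tilde s_i,\,g/s_t\rangle(\tilde s_i-s_t)]$. By Cauchy--Schwarz and (\ref{eq:mono}),
\begin{equation} \label{eq:cs}
D^2\le\frac{\|G\|^2}{\tilde s_i^2}\cdot\CE_i[(s_t-\tilde s_i)^2]\cdot\frac{A_t}{A_i}d_bx_i .
\end{equation}
For the middle factor, we have $(s_t-\tilde s_i)^2\le|\hat v_t-\tilde v_i|$ and
\[
\hat v_t-\tilde v_i=\frac{a_i}{A_t}(h_i-\CE_i[h_i])+\sum_{j=i+1}^t\frac{a_j}{A_t}(h_j-\tilde v_i).
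\]
Here $a_j/A_t\le r_j\le r_i$ and $\CE_i[h_j]\le\sigma_b^2$ for $i\le j\le t$. Hence
\begin{equation} \label{eq:middle}
\CE_i[(s_t-\tilde s_i)^2]\le(t-i+2)\,r_i\,(\sigma_b^2+\tilde v_i).
\end{equation}
For the first factor, Jensen's inequality gives $\CE_i[s_i^2]\le\tilde s_i^2$. By Cauchy--Schwarz again,
\[
\|G\|^2=\|\CE_i[(g/s_i)\,s_i]\|^2\le d_bx_i\,\tilde s_i^2 .
\]
Since also $\|G\|^2\le d_b\sigma_b^2$ and $\tilde v_i\le\tilde s_i^2$, we obtain
\begin{equation} \label{eq:first}
\frac{\|G\|^2}{\tilde s_i^2}(\sigma_b^2+\tilde v_i)\le d_b\sigma_b^2(x_i+1).
\end{equation}
Insert (\ref{eq:middle}) and (\ref{eq:first}) into (\ref{eq:cs}), and use $x_i(1+x_i)\le(1+x_i)^2$.
\end{proof}

The last lemma is the known logarithmic sum. Its proof is a condensed form of the one in \cite{zou,zheng}.

\begin{lemma} \label{lem:log}
Under Assumptions~\ref{as:moment}, \ref{as:weight} and~\ref{as:step}, we have $\sum_{t=1}^Tw_tr_t\CE[x_{t,b}]\le\kappa\Lambda_b$ for each $b$.
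\end{lemma}

\begin{proof}
Let $\ell_t=\log\frac{v_t+a_1\epsilon^2}{(A_t+a_1)\epsilon^2}$. Then $\ell_0=0$, and $\CE[\ell_t]\le\log(1+\sigma_b^2/\epsilon^2)$ by Jensen's inequality. Using $A_ts_t^2\ge v_t+a_1\epsilon^2$ and $1-1/y\le\log y\le y-1$,
\[
\frac{r_th_t}{s_t^2}\le\frac{v_t-v_{t-1}}{v_t+a_1\epsilon^2}
\le\ell_t-\ell_{t-1}+\log\frac{A_t+a_1}{A_{t-1}+a_1}
\le\ell_t-\ell_{t-1}+\omega r_t .
\]
Multiply by $z_t>0$ and sum. In $\sum_{t=1}^Tz_t(\ell_t-\ell_{t-1})=\sum_{t=1}^{T-1}(z_t-z_{t+1})\ell_t+z_T\ell_T$, the coefficients on the right are non-negative and add up to $z_1$. Therefore
\[
\sum_{t=1}^Tz_tr_t\CE[x_t]\le z_1\log\Big(1+\frac{\sigma_b^2}{\epsilon^2}\Big)+\omega\sum_{t=1}^Tz_tr_t .
\]
Now use $z_t\ge w_t/C_2$ on the left and $z_t\le w_t/C_1$ on the right.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Write $m_t=\sum_{i=1}^tc_{t,i}g_i$, where $c_{t,i}=(1-\beta_i)\prod_{j=i+1}^t\beta_j\in[0,\beta^{t-i}]$ and $\sum_{i=1}^tc_{t,i}=1-\tilde\beta_t$. For $i\le t$, we have $w_t\le\kappa w_i$ and $r_t\le r_i$, and so $\eta_t\le\kappa\eta_i$. Moreover, $A_i/A_t=\prod_{j=i+1}^tA_{j-1}/A_j$ is at least $C_a\tilde p^{\,t-i}$, and also at least $(A_1/A_2)^{t-i}$. Hence
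\begin{equation} \label{eq:decay}
\eta_tc_{t,i}\sqrt{A_t/A_i}\le Kq^{t-i}\eta_i .
\end{equation}

Let $u_{t,i}$ have blocks $\eta_tc_{t,i}\,g_{i,\mG_b}/s_{t,b}$. By (\ref{eq:mono}) and (\ref{eq:decay}), Lemma~\ref{lem:reorder} applies on every sample path, with $e_i^2=K^2\eta_i^2\sum_bd_bh_{i,b}/s_{i,b}^2$. As $\eta_i^2\le\kappa w_1w_ir_i$, Lemma~\ref{lem:log} gives
\begin{equation} \label{eq:upper}
\sum_{1\le i\le t\le T}\CE[\langle\nabla F(\theta_i),u_{t,i}\rangle]\le C_0+\frac{L\kappa^2K^2w_1}{(1-q)^3}\sum_{b=1}^Bd_b\Lambda_b .
\end{equation}

Let $P_i=\sum_b\CE[\|\nabla_{\mG_b}F(\theta_i)\|^2/\tilde s_{i,b}]$. By Lemma~\ref{lem:corr}, (\ref{eq:decay}) and $\eta_i\sqrt{r_i}=w_ir_i$,
\[
\eta_tc_{t,i}P_i\le\CE[\langle\nabla F(\theta_i),u_{t,i}\rangle]+Kq^{t-i}\sqrt{t-i+2}\;\sum_{b=1}^B\sigma_bd_b\,w_ir_i(1+\CE[x_{i,b}]).
\]
We sum this over $i$ and $t$. By Cauchy--Schwarz,
\[
\sum_{k\ge0}q^k\sqrt{k+2}\le\Big(\sum_{k\ge0}q^k\Big)^{1/2}\Big(\sum_{k\ge0}(k+2)q^k\Big)^{1/2}\le\frac{\sqrt2}{(1-q)^{3/2}} .
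\]
By Lemma~\ref{lem:log} and $\omega,\kappa\ge1$, we have $\sum_iw_ir_i(1+\CE[x_{i,b}])\le2\kappa\Lambda_b$. With (\ref{eq:upper}) and $2\sqrt2\le3$, this yields
\begin{equation} \label{eq:total}
\sum_{1\le i\le t\le T}\eta_tc_{t,i}P_i\le R(T).
\end{equation}

Finally, let $Y=\max_b\tilde s_{i,b}$. By H\"older's inequality,
\[
\big(\CE[\|\nabla F(\theta_i)\|^{4/3}]\big)^{3/2}\le\big(\CE[Y^2]\big)^{1/2}\,\CE\big[\|\nabla F(\theta_i)\|^2/Y\big]\le(\sqrt{\bar v_{T,B}}+\epsilon)P_i .
\]
The weights in (\ref{eq:total}) add up to $\sum_t\eta_t(1-\tilde\beta_t)$, so the first inequality of the theorem follows.

For the second, we compare with (\ref{eq:old}) term by term. From $C_a\le1$, $\beta/\sqrt{A_1/A_2}\ge q$ and $\rho\ge q^2$, we get $C_3\ge1+q/\sqrt{1-q^2}$. This is at least $1+q$ and at least $1/\sqrt{1-q^2}$, so $C_3^2\ge(1-q)^{-1/2}$. Since also $q\le\sqrt\rho$, $\kappa\le K$ and $Z\ge0$, the quantity $R(T)$ is at most $3/2$ times the bracket in (\ref{eq:old}). Moreover, $\eta_t(1-\tilde\beta_t)\ge(1-\beta)\eta_T/\kappa$, and so
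\[
\frac{\sqrt{\bar v_{T,B}}+\epsilon}{\sum_{t=1}^T\eta_t(1-\tilde\beta_t)}\le\frac{\kappa\sqrt{2(\bar v_{T,B}+\epsilon^2)}}{(1-\beta)\eta_TT}.
\]
This is half of the factor in front of that bracket. Hence $\hat C(T)\le\frac34C(T)$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:prob}}

\begin{proof}
By Theorem~\ref{thm:main}, $\min_{t\in[T]}\|\nabla F(\theta_t)\|^{4/3}$ has expectation at most $\hat C(T)^{2/3}$. Apply Markov's inequality.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:rate}}

\begin{proof}
The denominator of $\hat C(T)$ is $\eta\sum_{t=1}^Tt^{-1/2}\ge\eta\sqrt T$, and $\bar v_{T,B}\le\sum_b\sigma_b^2$. Since $w_tr_t\le\frac{\eta}{1-\beta}\sqrt{r_t/t}$, we have $R(T)=\mathcal O\big(1+\sum_{t=1}^T\sqrt{r_t/t}\big)$. This is $\mathcal O(\sqrt T)$ because $r_t\le1$, and it is $\mathcal O(\log T)$ when $r_t=\mathcal O(1/t)$.
\end{proof}

\end{document}
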